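# Random monotone maps between beta-Jacobi and beta-Laguerre ensembles: a classification and a lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Shen proved that a linearly rescaled beta-Jacobi ensemble with $m$ points and parameters $a_1,a_2$ approaches the beta-Laguerre ensemble if $a_1m=o(a_2)$, but not if $a_1m/a_2$ has a positive limit. We replace the rescaling by an arbitrary random nondecreasing function, independent of the ensemble, and treat the Laguerre ensemble as the case $a_2=\infty$. For every $\beta>0$ and $m\ge2$, such a function can turn parameters $(a_1,a_2)$ into $(b_1,b_2)$ exactly if and only if $a_1\le b_1$ and $a_2\le b_2$. Suppose that $\beta$ is fixed, $m\to\infty$, the finite parameters grow proportionally to $m$, and their limiting ratios violate one of these inequalities. Then the best total variation error is asymptotically at least a positive constant that does not depend on $\beta$.

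## 1. Introduction

For probability measures $P,Q$ on $\mathbb R^m$, put
$$\|P-Q\|_{\rm TV}=2\sup_A|P(A)-Q(A)|,\qquad D_{\rm KL}(P\|Q)=\int\log\frac{dP}{dQ}\,dP .$$
By Pinsker's inequality $\|P-Q\|^2_{\rm TV}\le 2D_{\rm KL}(P\|Q)$, each lower bound below also gives one for the Kullback–Leibler distance.

Let $\beta>0$, $\eta=\beta/2$, $r=1+\eta(m-1)$ and $a_1,a_2>\eta(m-1)$. The beta-Jacobi ensemble $\lambda\in(0,1)^m$ and the beta-Laguerre ensemble $\mu\in(0,\infty)^m$ have densities proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\prod_i x_i^{a_1-r}(1-x_i)^{a_2-r}\qquad\text{and}\qquad \prod_{i<j}|x_i-x_j|^\beta\prod_i x_i^{a_1-r}e^{-x_i/2}.$$
For $\mathbf a=(a_1,a_2)$ we write $X^{\mathbf a}=\lambda$, and for $\mathbf a=(a_1,\infty)$ we write $X^{\mathbf a}=\mu$. Functions of one variable act on vectors coordinatewise.

Jiang [9] approximated $2a_2\lambda$ by $\mu$ in total variation when $a_1$ and $m$ are comparable and $o(\sqrt{a_2})$. Jiang and Ma [10] and Stewart [16] studied the corresponding problem for blocks of Haar orthogonal matrices. For general $\beta$, Ma and Shen [13] showed that both distances between $\mathcal L(2(a_1+a_2)\lambda)$ and $\mathcal L(\mu)$ tend to zero if $a_1m=o(a_2)$, and do not if $a_1m/a_2$ has a positive limit.

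Nonlinear changes of variable appear in work on universality. Shcherbina [15] matches the limiting spectral measures of two ensembles by a deterministic function, which leaves a quadratic interaction in the density. Bekerman, Figalli and Guionnet [2] obtain a small total variation error by moving each eigenvalue in a way that depends on all the others.

We ask how far the theorem of [13] can be improved by a normalization that does not look at the data. A *random normalization* is a jointly measurable random nondecreasing function $\Psi$, independent of the ensemble. Its law may depend on all parameters. For $m=1$, the beta–gamma identity says that multiplication by an independent gamma variable turns $\lambda$ into $\mu$. For two ensembles with the same $m$ and $\beta$, set
$$\delta(\mathbf a,\mathbf b)=\inf_\Psi\big\|\mathcal L(\Psi(X^{\mathbf a}))-\mathcal L(X^{\mathbf b})\big\|_{\rm TV}.$$

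Our asymptotic statements use the following assumption.

**A.** $\beta$ is fixed, $m\to\infty$, $a_j/(\eta m)\to p_j$ and $b_j/(\eta m)\to q_j$. These limits are finite, except that we allow $a_2=\infty$ for all $m$ (then $p_2=\infty$), and likewise for $b_2$.

Under **A** we divide Laguerre ensembles by $\beta m$, which does not change $\delta$, and denote the source and target by $X$ and $\tilde X$. Their empirical measures have limiting densities $\rho$ and $\tilde\rho$, which are positive exactly on open intervals $J$ and $\tilde J$. Let $T:J\to\tilde J$ be the increasing map that transports $\rho$ to $\tilde\rho$. For $h\in C_c^\infty(\mathbb R)$ let
$$[h]^2=\iint_{\mathbb R^2}\Big(\frac{h(x)-h(y)}{x-y}\Big)^2dx\,dy=-2\iint\log|x-y|\,h'(x)h'(y)\,dx\,dy,$$
and define
$$\kappa=\sup\Big\{\,[\tilde h]^2\big/[\tilde h\circ T]^2:\ 0\ne\tilde h\in C_c^\infty(\tilde J)\Big\}.$$
This number depends only on $p_1,p_2,q_1,q_2$.

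**Theorem 1.** *Let $\beta>0$ and $m\ge2$.*

*(i) If $a_1\le b_1$ and $a_2\le b_2$, some random normalization satisfies $\mathcal L(\Psi(X^{\mathbf a}))=\mathcal L(X^{\mathbf b})$. If in addition $a_1=b_1$ and $a_2<\infty$, one can take*
$$\Psi(x)=\int_{[0,1]}\frac{x}{1-sx}\,\nu(ds)\tag{1.1}$$
*with a random finite positive measure $\nu$.*

*(ii) If $b_1<a_1$ or $b_2<a_2$, then $\delta(\mathbf a,\mathbf b)>0$.*

*(iii) Assume **A**. If $q_1<p_1$ or $q_2<p_2$, then $\kappa>1$ and*
$$\liminf_{m\to\infty}\delta(\mathbf a,\mathbf b)\ \ge\ \|N(0,1)-N(0,\kappa)\|_{\rm TV}>0,$$
*where the distance on the right is read as $2$ if $\kappa=\infty$.*

Thus randomization removes the threshold $a_1m=o(a_2)$ altogether in the direction from Jacobi to Laguerre. Under **A**, no random normalization achieves the reverse, even approximately. Nor can a decrease in one limiting ratio be compensated by any increase in the other. We do not claim that the constant in (iii) is optimal.

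**Corollary 1.** *Let $\mathbf Z$ be an $n_1\times m$ block of a Haar orthogonal matrix of order $n$, with $2\le m\le n_1\le n-m$. There is a random function $\Theta$, independent of $\mathbf Z$, such that $\mathbf Z\,\Theta(\mathbf Z'\mathbf Z)$ has independent standard normal entries.*

For (i), we carry part of the factor $\prod_i(1-x_i)^{b_2-r}$ from $1$ to $\infty$ along a random Loewner flow. Part (ii) follows from a tail inequality that is preserved by mixing.

Part (iii) is harder. A mixture can be close to the target although none of its components is, and the components may be rough on the scale of the eigenvalue spacing. The key fact is that such roughness does not change the response to a small smooth displacement.

**Proposition 1.** *Assume **A**. Let $h\in C_c^\infty(J)$, $\theta(x)=x+h(x)/(m\rho(x))$ and $\varphi\in C^1(\mathbb R)$. Let $\psi_m$ be deterministic nondecreasing functions converging pointwise on $J$ to a continuous function $\psi$. Then*
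$$\sum_{i=1}^m\big\{\varphi(\psi_m(\theta X_i))-\varphi(\psi_m(X_i))\big\}\longrightarrow-\int h'(x)\,\varphi(\psi(x))\,dx\quad\text{in }L^2,$$
*and $\mathbb E\sum_i|\psi_m(\theta X_i)-\psi_m(X_i)|=O(1)$.*

**Remark 1.1.** Several tools come from earlier work.

- Lemma 2.2 is a form of the SLE martingale identity of Schramm and Wilson [14, Theorem 6 and Remark 7], with SLE parameter $2\beta$. For $c=0$, its integrated form gives Aomoto's formula [1]. Liu [12] found Jacobi ensembles as hitting points of multiple SLE.
- Lemma 2.4 uses Johansson's change of variables [11], and Lemma 2.5 uses the loop equation method of Bourgade, Mody and Pain [3].
- Section 3 is an argument of Mermin–Wagner type.
- Section 4.3 adapts the proof of Hájek's convolution theorem [8]. The kernel used there to prove $\kappa>1$ is that of FitzGerald [7], and it also appears in [15].

The rest of the paper is arranged as follows.

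**Section 2:** Preliminaries.

**Section 3:** Proof of Proposition 1.

**Section 4:** Proof of Theorem 1.

**Section 5:** Appendix, with two postponed computations.

## 2. Preliminaries

### 2.1. On functions of the form (1.1)

Let $\mathcal K$ be the class of functions (1.1), with $\nu$ a finite positive measure. By the Nevanlinna representation [4], it consists of the holomorphic functions on $\mathbb C\setminus[1,\infty)$ that vanish at $0$, are real on $(-\infty,1)$, and have nonnegative imaginary part on the upper half-plane $\mathbb H$. The moments of $\nu$ are the Taylor coefficients of the function.

**Lemma 2.1.** *Let $\Psi_n$ be random elements of $\mathcal K$, independent of $\lambda$. If $\Psi_n(\lambda)\to Y$ weakly, then $\mathcal L(\Psi(\lambda))=\mathcal L(Y)$ for some random $\Psi\in\mathcal K$ independent of $\lambda$.*

*Proof.* Since $\nu_n([0,1])\lambda_1\le\Psi_n(\lambda_1)$, the total masses are tight. Hence a subsequence of $\nu_n$ converges in law, for the weak topology of measures on $[0,1]$. The integral in (1.1) is jointly continuous in $\nu$ and $x\in(0,1)$, so the limit has the required property. ∎

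### 2.2. On the Jacobi density with two extra factors

Let $a_2<b_2<\infty$, $\alpha_j=a_j-\eta(m-1)>0$ and $c=b_2-a_2-1>-1$. Let $f$ be the density of $\lambda$. For $z>1$ and $1\le w\le z$, set
$$R=\prod_i(w-x_i)(z-x_i)^c,\qquad Z(w,z)=\int Rf\,dx,\qquad \pi_{w,z}=\frac{Rf}{Z}.$$
Define also
$$v(x)=\frac{z-w}{z}\,\frac{x(1-x)}{w-x},\qquad A=\eta\, w(w-1)\frac{z-w}{z},$$
$$B_0=\frac{z-w}{z}\big(\alpha_1(w-1)+\alpha_2w\big)-\frac{c\,w(w-1)}{z},\qquad B=B_0+2A\,\partial_w\log Z.$$

The denominator of $v(x_i)$ cancels against $R$. So, as a function of $x_i$, the product $v(x_i)Rf$ is a multiple of
$$x_i^{\alpha_1}(1-x_i)^{\alpha_2}(z-x_i)^c\prod_{j\ne i}|x_i-x_j|^\beta.\tag{2.1}$$
It is absolutely continuous and vanishes at $0$ and $1$. Its $x_i$-derivative is integrable over $(0,1)^m$. This justifies integration by parts for all parameters, also at $w=1$.

**Lemma 2.2.** *At every $x\in(0,1)^m$ with distinct coordinates,*
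$$\big(A\partial_w^2+B\partial_w+(z-1)\partial_z\big)\pi_{w,z}+\sum_i\partial_{x_i}\big(v(x_i)\pi_{w,z}\big)=0 .$$

The proof is in the Appendix.

**Lemma 2.3.** *There is a random $\Psi\in\mathcal K$, independent of $\lambda$, with $\mathcal L(\Psi(\lambda))=\mathcal L(X^{(a_1,b_2)})$.*

*Proof.* Fix $n\ge2$ and put $z_t=1+e^t/n$, so that $\dot z_t=z_t-1$.

*Step 1: the driving process.* Consider
$$dw_t=B(w_t,z_t)\,dt+\sqrt{2A(w_t,z_t)}\,dW_t,\qquad w_0=1,$$
where $W$ is a Brownian motion. Extend the coefficients to $w\in\mathbb R$ by projecting $w$ onto $[1,z_t]$. They are continuous, and bounded on bounded time intervals, so a weak solution exists. We take it independent of $\lambda$.

For $w<1$ we have $A=0$ and $B>0$. For $w>z_t$ we have $A=0$ and $B=-c(z_t-1)<\dot z_t$. Hence $w_t$ makes no excursion outside $[1,z_t]$.

Let $\zeta=\inf\{t:w_t=n\}$. Since $\partial_w\log Z\ge0$, we have $B\ge\alpha_2/2$ on $1\le w\le n$ for all large $t$. Therefore
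$$n\ge\mathbb Ew_{t\wedge\zeta}\ge\tfrac12\alpha_2\,\mathbb E(t\wedge\zeta)-C_n,$$
and $\zeta<\infty$ almost surely.

*Step 2: the flow.* Let $v_t$ be $v$ at $(w_t,z_t)$. For $x\in\mathbb C\setminus[1,\infty)$, solve $\dot y(s)=v_s(y(s))$ backward from $y(t)=x$, and put $H_t(x)=y(0)$.

The solution exists on all of $[0,t]$. A real solution stays between $0$ and $x$, because $v_s(y)/y\ge0$ for $y<1$. For $y\in\mathbb H$,
$$\operatorname{Im}v(y)=\frac{z-w}{z}\Big(1-\frac{w(w-1)}{|w-y|^2}\Big)\operatorname{Im}y\le\operatorname{Im}y .$$
So $\operatorname{Im}y(s)\ge e^{-t}\operatorname{Im}x$, and in this region the field has linear growth. The lower half-plane is symmetric.

Thus $H_t\in\mathcal K$. On $(0,1)$ it is increasing, with $0<H_t(x)\le x$. Since $H_t$ is constant along solutions, $\partial_tH_t=-v_tH_t'$.

*Step 3: a martingale.* For $g\in C^1([0,1]^m)$ let $M_t(x)=g(H_t(x))\,\pi_{w_t,z_t}(x)$. By Itô's formula and Lemma 2.2,
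$$dM_t(x)=-\sum_i\partial_{x_i}\big(v_t(x_i)M_t(x)\big)\,dt+g(H_t(x))\,\partial_w\pi_{w_t,z_t}(x)\sqrt{2A}\,dW_t .$$
We integrate in $x$. On bounded time intervals the drift is bounded in $L^1(dx)$, by (2.1) and $\int_0^1H_t'\le1$, and its integral is zero. The stochastic integrand is bounded by a constant times $f(x)$.

By the stochastic Fubini theorem, $\int M_t\,dx$ is a martingale. It is bounded by $\|g\|_\infty$, so optional stopping gives
$$\mathbb E\int g(H_\zeta(x))\,\pi_{n,z_\zeta}(x)\,dx=\int g\,\pi_{1,1+1/n}\,dx .$$

Now let $n\to\infty$. On the left, $\pi_{n,z}/f\to1$ uniformly in $x$ and in $z\ge n$. On the right, $\pi_{1,1+1/n}$ converges in $L^1$ to the density of $X^{(a_1,b_2)}$, since $(1-x)(z-x)^c\le(z-x)^{1+c}$ is bounded. So $H_\zeta(\lambda)\to X^{(a_1,b_2)}$ weakly, and Lemma 2.1 applies. ∎

### 2.3. On the ensembles under assumption A

Everything here also applies to $\tilde X$, whose objects carry a tilde. Put
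$$\begin{array}{lll}V(x)=-(p_1-1)\log x-(p_2-1)\log(1-x),&\epsilon=1&\text{(Jacobi)},\\ V(x)=-(p_1-1)\log x+x,&\epsilon=0&\text{(Laguerre)}.\end{array}$$
Let $V_m$ be $V$ with $p_j-1$ replaced by $(a_j-r)/(\eta m)$. The density $f$ of $X$ is proportional to $\prod_{i<j}|x_i-x_j|^\beta e^{-\eta m\sum_iV_m(x_i)}$.

Let $\sigma(x)=x-\epsilon x^2$. Then $\tau=\sigma V'$ is affine, and we set $\gamma=\tau'+\epsilon$. Write $L_x=m^{-1}\sum_i\delta_{x_i}$. The Wachter law [6, Proposition 1.1] and the Marchenko–Pastur law [5] state that $L_X$ converges weakly in probability to the probability density
$$\rho=\frac{\sqrt{4\gamma\sigma-\tau^2}}{2\pi\sigma}\quad\text{on }J=\{4\gamma\sigma>\tau^2\}.$$
This density satisfies the equilibrium equation
$$\text{p.v.}\!\int\frac{\rho(y)\,dy}{u-y}=\frac{V'(u)}2,\qquad u\in J.\tag{2.2}$$

For $h\in C_c^\infty(J)$ let $\xi=h/\rho$ and $\theta_t(x)=x+t\xi(x)/m$. For fixed $t$ and large $m$, $\theta_t$ is an increasing diffeomorphism. Write $\xi[x,y]=(\xi(x)-\xi(y))/(x-y)$, with $\xi[x,x]=\xi'(x)$. Define
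$$S_m(x)=\eta\sum_i(\xi V_m')(x_i)-\frac\eta m\sum_{i,j}\xi[x_i,x_j]-\frac{1-\eta}m\sum_i\xi'(x_i),\qquad x\in\mathbb R^m,\tag{2.3}$$
and $\ell_t=f(\theta_tX)\prod_i\theta_t'(X_i)/f(X)$. A change of variables gives, for bounded $g$,
$$\mathbb Eg(X)=\mathbb E[g(\theta_tX)\,\ell_t].\tag{2.4}$$

**Lemma 2.4.** *We have $S_m(X)\to N(0,\eta[h]^2)$ weakly. For fixed $t$, the variables $\ell_t$ are bounded in $L^2$, and*
$$\log\ell_t=-tS_m(X)-\tfrac12t^2\eta[h]^2+o_P(1),\qquad \limsup_{m\to\infty}\|\mathcal L(\theta_tX)-\mathcal L(X)\|_{\rm TV}\le|t|\sqrt\eta\,[h].$$

*Proof.* Taylor's formula gives $\log\ell_t=-tS_m(X)-\frac12t^2\eta Q_m+O(1/m)$, uniformly in $X$, where
$$Q_m=\iint\xi[x,y]^2\,dL_X\,dL_X+\int V_m''\xi^2\,dL_X .$$
The $Q_m$ are uniformly bounded. They converge in probability to the same expression $Q$ formed with $\rho$ and $V$.

To identify $Q$, let $\rho_s$ be the image of $\rho$ under $x+s\xi(x)$. Then $Q$ is the second derivative at $s=0$ of $\int V\rho_s-\iint\log|x-y|\,\rho_s\rho_s$. By (2.2), this energy equals a constant minus $\iint\log|x-y|\,(\rho_s-\rho)(\rho_s-\rho)$. Since $\rho_s-\rho=-sh'+O(s^2)$, we get $Q=[h]^2$.

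From $\mathbb E\ell_t=1$ we see that $\mathbb Ee^{-tS_m}$ is bounded for each $t$. This gives the $L^2$ bound, and then $\mathbb Ee^{-tS_m}\to e^{t^2\eta Q/2}$. Finally, the total variation distance equals $\mathbb E|\ell_t-1|$. This tends to $\|N(t\sqrt{\eta Q},1)-N(0,1)\|_{\rm TV}\le|t|\sqrt{\eta Q}$. ∎

For $M\ge1$ let
$$P_M(t)=\frac{M}{\pi(t^2+M^2)},\qquad \rho_{m,M}(u)=\sum_iP_M\big(m(X_i-u)\big).$$

**Lemma 2.5.** *For each compact $K\subset J$ there is a constant $C$ with the following properties.*

*(a) For $u\in K$, the number of points of $X$ within $1/m$ of $u$ has $L^4$ norm at most $C$.*

*(b) For every $M\ge1$, $\ \limsup_{m}\sup_{u\in K}\|\rho_{m,M}(u)-\rho(u)\|_2\le C/M$.*

This is also proved in the Appendix.

## 3. Proof of Proposition 1

Let $K\subset J$ be a compact interval whose interior contains the support of $h$. Define the signed number of points that cross $u$:
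$$N_m(u)=\#\{i:X_i<u\}-\#\{i:\theta X_i<u\}.$$
It vanishes off $K$, and $\sup_u\|N_m(u)\|_4=O(1)$ by Lemma 2.5(a).

### 3.1. Decorrelation of the crossing numbers

We claim that for every $\varepsilon>0$,
$$\mathbb E\big[(N_m(u)-h(u))(N_m(u')-h(u'))\big]\to0\quad\text{uniformly for }u,u'\in K,\ |u-u'|\ge\varepsilon.\tag{3.1}$$
By compactness it suffices to treat sequences $u_m\to u$ and $u_m'\to u'\ne u$. Put $Y_m=N_m(u_m')-h(u_m')$ and $d_m=m(u_m-\theta^{-1}u_m)$, so that $d_m\to h(u)/\rho(u)$. Let
$$n_m(t)=\#\{i:X_i<u_m+t/m\}-\#\{i:X_i<u_m+(t-d_m)/m\}.$$
Then $n_m(0)=N_m(u_m)$.

There are smooth functions $\chi$, equal to $1$ near $u$ and supported in a prescribed neighborhood of $u$, for which $[\rho\chi]$ is arbitrarily small. To see this, take a bump function $\chi_0$ equal to $1$ near $0$ and put
$$\chi(x)=\frac1n\sum_{j=1}^n\chi_0\big(D^j(x-u)\big).$$
The seminorm $[\,\cdot\,]$ is invariant under dilation, and the cross terms are $O(1/D)$. So $[\chi]^2\to[\chi_0]^2/n$ and $\int\chi^2\to0$ as $D\to\infty$. Since $\rho$ is smooth near $u$, we have $[\rho\chi]^2\le C([\chi]^2+\int\chi^2)$.

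Choose such a $\chi$ vanishing near $u'$, and fix $t$. For large $m$, applying $x\mapsto x-t\chi(x)/m$ to $X$ turns $n_m(0)$ into $n_m(t)$ and leaves $Y_m$ unchanged. Both $n_m(0)Y_m$ and $n_m(t)Y_m$ are bounded in $L^2$. By the Cauchy–Schwarz inequality and Lemma 2.4, their expectations differ by at most $C(|t|[\rho\chi])^{1/2}+o(1)$. Hence
$$\mathbb E\big[(n_m(t)-n_m(0))Y_m\big]\to0\qquad\text{for every }t.\tag{3.2}$$

We integrate (3.2) against $P_M(t)\,dt$. For a small fixed $\varepsilon_0$, Lemma 2.5(a) permits dominated convergence on $|t|\le\varepsilon_0m$. The other values of $t$ contribute $O(M/m)$, since $\int|n_m(t)|\,dt\le m|d_m|$. Moreover,
$$\int n_m(t)P_M(t)\,dt=\int_0^{d_m}\rho_{m,M}(u_m-s/m)\,ds .$$
By Lemma 2.5(b), the right side is within $C/M+o(1)$ of $h(u)$ in $L^2$. So $\limsup_m|\mathbb E[(n_m(0)-h(u))Y_m]|\le C/M$. Letting $M\to\infty$ proves (3.1).

### 3.2. Integration against $d\psi_m$

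Since $X$ and $\theta X$ have densities, we may take $\psi_m$ right-continuous. By monotonicity, $\psi_m\to\psi$ locally uniformly on $J$. Put $g_m=\varphi\circ\psi_m$. On $K$ we have $|dg_m|\le C\,d\psi_m$, and
$$\sum_i\{g_m(\theta X_i)-g_m(X_i)\}=\int N_m\,dg_m,\qquad \sum_i|\psi_m(\theta X_i)-\psi_m(X_i)|=\int|N_m|\,d\psi_m .$$
The second identity holds because all crossings of a given point have the same direction. It gives the last assertion of the proposition.

Next, $\mathbb E\big(\int(N_m-h)\,dg_m\big)^2$ is the integral of the bounded function in (3.1) against $dg_m\otimes dg_m$. The region $|u-u'|\ge\varepsilon$ contributes $o(1)$. The rest contributes at most $C\omega(2\varepsilon)+o(1)$, where $\omega$ is the modulus of continuity of $\psi$ near $K$. So $\int(N_m-h)\,dg_m\to0$ in $L^2$. Finally,
$$\int h\,dg_m=-\int h'g_m\to-\int h'\,\varphi\circ\psi.\qquad∎$$

## 4. Proof of Theorem 1

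### 4.1. Proof of (i) and of Corollary 1

For fixed $m$ and $a_1$, Scheffé's lemma shows that $2nX^{(a_1,n)}\to X^{(a_1,\infty)}$ in total variation.

Suppose first that $a_1=b_1$ and $a_2<\infty$. If $b_2=a_2$, take the identity. If $a_2<b_2<\infty$, use Lemma 2.3. If $b_2=\infty$, multiply the function obtained for $b_2=n$ by $2n$ and apply Lemma 2.1. This proves the assertion about (1.1).

The reflection $x\mapsto1-x$ exchanges the two Jacobi parameters. So functions $1-\Psi(1-x)$, with $\Psi$ from Lemma 2.3, raise the first parameter. Composing independent functions settles all cases with $a_2<\infty$.

There remains $a_2=b_2=\infty$. Take $\Psi_n$ that turns $2nX^{(a_1,n)}$ into $2nX^{(b_1,n)}$, and extend it by the identity on $[2n,\infty)$. With $\mu=X^{\mathbf a}$, we have $\Psi_n(\mu)\to X^{\mathbf b}$ weakly. For $t>0$,
$$\mathbb P(\Psi_n(t)>y)\,\mathbb P(\mu_1>t)\le\mathbb P(\Psi_n(\mu_1)>y),$$
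so the nonnegative variables $\Psi_n(t)$ are tight.

Passing to a subsequence and using Skorokhod's representation, we may assume that they converge almost surely for all rational $t$, independently of $\mu$. Then $\Psi_n$ converges to a right-continuous nondecreasing $\Psi$ at all continuity points of $\Psi$. Since $\mu$ has a density, $\Psi_n(\mu)\to\Psi(\mu)$ almost surely. This proves (i).

In Corollary 1, the eigenvalues of $\mathbf Z'\mathbf Z$ form the Jacobi ensemble with $\beta=1$, $a_1=n_1/2$ and $a_2=(n-n_1)/2$ (see [10]). Take $\Psi$ from (1.1) with $b_2=\infty$, and let $\Theta(x)=\sqrt{\Psi(x)/x}$. Then $\mathbf Z\,\Theta(\mathbf Z'\mathbf Z)$ has the singular value law of a standard Gaussian matrix. Both matrices are invariant in law under left and right orthogonal multiplication, so their laws agree. ∎

### 4.2. Proof of (ii)

Let $e(a)=am/(a-\eta(m-1))$ and $e(\infty)=m$. For $m\ge2$ this function is strictly decreasing.

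As $t\downarrow0$, scaling gives $\mathbb P(\max X^{\mathbf a}\le t)\asymp t^{a_1m}$. The density of one coordinate gives $\mathbb P(\min X^{\mathbf a}\le t)\asymp t^{a_1-\eta(m-1)}$. Hence
$$\frac{\log\mathbb P(\max X^{\mathbf a}\le t)}{\log\mathbb P(\min X^{\mathbf a}\le t)}\to e(a_1).\tag{4.1}$$

Suppose $b_1<a_1$, and choose $e(a_1)<k<e(b_1)$. By (4.1) there is $c_0>0$ such that $Y=X^{\mathbf a}$ satisfies
$$\mathbb P(\max Y\le t)\ge c_0\,\mathbb P(\min Y\le t)^k\qquad\text{for all real }t.\tag{4.2}$$
For nondecreasing $\psi$, the set $\{\psi\le t\}$ is an initial interval, so $\psi(X^{\mathbf a})$ satisfies (4.2) too. The inequality passes to mixtures by Jensen's inequality, and then to total variation limits. But $X^{\mathbf b}$ violates it, by (4.1). So $\delta(\mathbf a,\mathbf b)>0$.

If $b_2<a_2$, apply the same argument to upper tails. As $t$ tends to the right endpoint,
$$\frac{\log\mathbb P(\min X^{\mathbf a}>t)}{\log\mathbb P(\max X^{\mathbf a}>t)}\to e(a_2).$$
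For Jacobi ensembles this follows by reflection. For Laguerre ensembles, the numerator is $-mt/2+O(\log t)$ and the denominator is $-t/2+O(\log t)$. ∎

### 4.3. Proof of (iii)

#### 4.3.1. The inequality $\kappa>1$

We show that $\kappa\le1$ forces $p_1\le q_1$ and $p_2\le q_2$. The map $T$ is a smooth diffeomorphism. Put
$$\Gamma(x,y)=\log\frac{T(x)-T(y)}{x-y}.$$
For $h=\tilde h\circ T$ we have $[h]^2-[\tilde h]^2=2\iint\Gamma(x,y)h'(x)h'(y)\,dx\,dy$.

If $\kappa\le1$, this is nonnegative for all $h\in C_c^\infty(J)$. By continuity, $\sum c_ic_j\Gamma(x_i,x_j)\ge0$ whenever $\sum c_i=0$. So for fixed $x_0\in J$, the kernel
$$\Gamma(x,y)-\Gamma(x,x_0)-\Gamma(x_0,y)+\Gamma(x_0,x_0)$$
is positive semidefinite. By Schur's product theorem, so is its exponential, and hence so is $e^\Gamma$.

Loewner's theorem [4] says that a nonconstant $C^1$ function on an open interval, whose divided difference kernel is positive semidefinite, continues analytically to a map $\mathbb H\to\mathbb H$. It therefore applies to $T$.

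By (2.2), the distribution function $F$ of $\rho$ continues from $J$ to $\mathbb H$, with
$$F'(z)=\frac i\pi\Big(\int\frac{\rho(y)\,dy}{z-y}-\frac{V'(z)}2\Big),\qquad \operatorname{Re}F(z)=1-\frac1\pi\int\arg(z-y)\,\rho(y)\,dy+\frac{\operatorname{Im}V(z)}{2\pi}.$$
The formulas for $V$ then give
$$\inf_{\mathbb H}\operatorname{Re}F=-\frac{p_1-1}2,\qquad\sup_{\mathbb H}\operatorname{Re}F=1+\frac{p_2-1}2 .$$
The infimum is approached on $(-\infty,0)$. The supremum is approached on $(1,\infty)$ in the Jacobi case, and as $z\to i\infty$ in the Laguerre case.

The identity $F=\tilde F\circ T$ extends from $J$ to $\mathbb H$, so $F(\mathbb H)\subset\tilde F(\mathbb H)$. Therefore $p_1\le q_1$ and $p_2\le q_2$.

#### 4.3.2. A test that works against every normalization

Take $\tilde h\in C_c^\infty(\tilde J)$ and $h=\tilde h\circ T$ with $k=[\tilde h]^2/[h]^2>1$. Normalize them so that $\eta[\tilde h]^2=1$ and $\eta[h]^2=1/k$. Let $S_m$ and $\tilde S_m$ be the corresponding statistics (2.3).

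Let $d$ be the Kolmogorov distance. Choose $\varepsilon_m\to0$ so slowly that $d(L_X,\rho)\le\varepsilon_m$ and $d(L_{\tilde X},\tilde\rho)\le\varepsilon_m$ with probability tending to one. For $b>0$ set
$$\mathcal A_m=\{y\in\mathbb R^m:\ d(L_y,\tilde\rho)\le\varepsilon_m,\ |\tilde S_m(y)|\le b\}.$$
By Lemma 2.4, $\mathbb P(\tilde X\in\mathcal A_m)\to\mathbb P(|N(0,1)|\le b)$. We will prove that
$$\limsup_{m\to\infty}\ \sup_{\psi\text{ nondecreasing}}\mathbb P(\psi(X)\in\mathcal A_m)\le\mathbb P(|N(0,k)|\le b).\tag{4.3}$$

This suffices. By conditioning on $\Psi$, the same bound holds for random normalizations. Taking for $b$ the point where the two normal densities cross gives $\liminf\delta\ge\|N(0,1)-N(0,k)\|_{\rm TV}$. We then let $k$ approach $\kappa$.

To prove (4.3), take a subsequence and functions $\psi_m$ along which the probabilities converge to the left side. We may assume that this limit is positive. For large $m$ there is then a configuration $x$ with $d(L_x,\rho)\le\varepsilon_m$ and $d(L_{\psi_m(x)},\tilde\rho)\le\varepsilon_m$. Monotonicity gives $|\tilde F(\psi_m(u))-F(u)|\le2\varepsilon_m$ for all $u\in J$. So $\psi_m\to T$ locally uniformly on $J$.

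Fix $t$, and put $y=\psi_m(X)$ and $y'=\psi_m(\theta_tX)$. Both $L_y$ and $L_{y'}$ converge weakly in probability to $\tilde\rho$. From (2.3),
$$\tilde S_m(y')-\tilde S_m(y)=\sum_i\{\varphi_m(y_i')-\varphi_m(y_i)\},$$
where
$$\varphi_m(u)=\eta(\tilde\xi\tilde V_m')(u)-\eta\int\tilde\xi[u,s]\,(L_y+L_{y'})(ds)-\frac{1-\eta}m\tilde\xi'(u).$$

For large $m$, the coordinates that move lie in a fixed compact subinterval of $\tilde J$. On that interval, $\varphi_m$ converges in $C^1$, in probability, to
$$\varphi(u)=\eta(\tilde\xi\tilde V')(u)-\beta\int\tilde\xi[u,s]\,\tilde\rho(s)\,ds=\beta\int\log|u-s|\,\tilde h'(s)\,ds .$$
The second equality uses (2.2). The last assertion of Proposition 1 allows us to replace $\varphi_m$ by $\varphi$. Its first assertion, applied to $th$, then gives
$$\tilde S_m(y')-\tilde S_m(y)\ \xrightarrow{P}\ -t\int h'\,\varphi\circ T=-t\int\tilde h'\varphi=t\,\eta[\tilde h]^2=t .$$
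The same computation, with $X$ as target and the identity as normalization, gives $S_m(\theta_tX)-S_m(X)\to t/k$ in probability.

Thus $U_m(x)=\tilde S_m(\psi_m(x))-kS_m(x)$ satisfies $U_m(\theta_tX)-U_m(X)\to0$ in probability, for every $t$. Along a further subsequence, $(U_m(X),S_m(X))$ converges weakly in $[-\infty,\infty]\times\mathbb R$ to a pair $(U,S)$ with $S\sim N(0,1/k)$. For $g$ continuous on $[-\infty,\infty]$, (2.4) and Lemma 2.4 yield
$$\mathbb Eg(U)=\mathbb E\big[g(U)\,e^{-tS-t^2/(2k)}\big]\qquad\text{for all }t.$$
By uniqueness of Laplace transforms, $U$ and $S$ are independent.

A centered normal law gives an interval of fixed length the most mass when the interval is centered. Therefore
$$\limsup_m\mathbb P\big(|\tilde S_m(\psi_m(X))|\le b\big)\le\mathbb P(|U+kS|\le b)\le\mathbb P(|kS|\le b).$$
Since $kS\sim N(0,k)$, this proves (4.3). ∎

## 5. Appendix

**Proof of Lemma 2.2.** By continuity we may assume $w<z$. Put $\omega=w(w-1)$, $G_k=\sum_i(w-x_i)^{-k}$ and
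$$\xi(x)=\frac{x(1-x)}{w-x}=x+w-1-\frac{\omega}{w-x}.$$
The quantity $(Rf)^{-1}\big\{\sum_i\partial_{x_i}(\xi(x_i)Rf)+\xi(z)\partial_z(Rf)\big\}$ is the sum of the following five terms:
$$\begin{aligned}
\sum_i\xi'(x_i)&=m-\omega G_2,\\
\beta\sum_{i<j}\xi[x_i,x_j]&=\eta m(m-1)-\eta\omega(G_1^2-G_2),\\
\sum_i\xi(x_i)\Big(\frac{\alpha_1-1}{x_i}-\frac{\alpha_2-1}{1-x_i}\Big)&=(\alpha_1+\alpha_2-2)m-\big((\alpha_1-1)(w-1)+(\alpha_2-1)w\big)G_1,\\
-\sum_i\frac{\xi(x_i)}{w-x_i}&=m+\omega G_2-(2w-1)G_1,\\
c\sum_i\xi[z,x_i]&=cm+\frac{c\,\omega}{z-w}G_1 .
\end{aligned}$$
With a constant $E$, their sum is
$$E-\eta\omega(G_1^2-G_2)-\Big(\alpha_1(w-1)+\alpha_2w-\frac{c\,\omega}{z-w}\Big)G_1 .$$

Now $\partial_wR=G_1R$, $\partial_w^2R=(G_1^2-G_2)R$ and $v(z)=z-1$. Put $\mathcal G=A\partial_w^2+B_0\partial_w+(z-1)\partial_z$ and $E_1=E(z-w)/z$. Multiplying by $(z-w)/z$ gives
$$\mathcal G(Rf)+\sum_i\partial_{x_i}(v(x_i)Rf)=E_1Rf .$$
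Integration in $x$ shows that $\mathcal GZ=E_1Z$. The lemma follows on substituting $Rf=Z\pi$ and using
$$\mathcal G(Z\pi)=\pi\,\mathcal GZ+Z\,\mathcal G\pi+2A\,\partial_wZ\,\partial_w\pi.\qquad∎$$

**Proof of Lemma 2.5.** Let $z=u+iM/m$, with $u\in K$ and $1\le M\le m$. Put $G_k=\sum_i(z-X_i)^{-k}$, $s=G_1/m$ and $\tau_m=\sigma V_m'$. Then
$$\rho_{m,M}(u)=-\frac{\operatorname{Im}s}{\pi},\qquad\sum_i|z-X_i|^{-2}\le\frac{m^2|s|}{M}.\tag{5.1}$$

Use the vector field
$$\xi(x)=\frac{\sigma(x)}{z-x}=\frac{\sigma(z)}{z-x}-1+\epsilon(z+x),$$
which is bounded by $Cm/M$ on the state space. A computation like the preceding one gives
$$\Lambda:=\frac{\sum_i\partial_{x_i}(\xi(x_i)f)}{\eta m^2f}=\sigma(z)s^2-\tau_m(z)s+\gamma_m+\frac{(1-\eta)\sigma(z)}{\eta m^2}G_2,$$
where $\gamma_m=\tau_m'+\epsilon r/(\eta m)\to\gamma$. In particular,
$$|\partial_{x_i}\Lambda|\le\frac{C(1+|s|)}{m\,|z-X_i|^{2}}.$$

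Since $\xi(x_i)f$ vanishes at the endpoints, integration by parts and (5.1) give
$$\mathbb E|\Lambda|^2=-\frac1{\eta m^2}\,\mathbb E\sum_i\xi(X_i)\,\partial_{x_i}\bar\Lambda\le\frac{C}{M^2}\,\mathbb E(1+|s|)^2 .$$
Also $|G_2|\le m^2|s|/M$. Hence
$$\|\sigma(z)s^2-\tau_m(z)s+\gamma_m\|_2\le\frac CM\,(1+\|s\|_2).\tag{5.2}$$

Because $|\sigma(z)|$ is bounded below, (5.2) gives $\|s\|_4^2\le C(1+\|s\|_4)$. So $\|s\|_4\le C$. For $M=1$, the number of points within $1/m$ of $u$ is at most $2|s|$. This proves (a).

Now fix $M$. Uniformly in $u\in K$, the coefficients of the quadratic in (5.2) converge to those of
$$\sigma(u)\big(s-\tfrac12V'(u)+i\pi\rho(u)\big)\big(s-\tfrac12V'(u)-i\pi\rho(u)\big).$$
Since $\operatorname{Im}s<0$, the last factor has modulus at least $\pi\min_K\rho$. The middle factor therefore has $L^2$ norm at most $C/M+o(1)$. Taking its imaginary part proves (b). ∎
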